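# Dimension-Free Particle Approximation of Mixing Factorial Models under Deterministic Constraints of Bounded Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ independent Markov chains of length $T$, coupled at each time by an arbitrary potential with values in $[0,1]$, zeros allowed. Assume that the chains mix at a rate $\gamma$ (for symmetric binary chains, the smallest flip probability) and that each potential alone has mean at least $e^{-b}$. We prove that $O(Te^{O(b/\gamma^3)}/\varepsilon^2)$ particles approximate the partition function with relative error $\varepsilon$, regardless of $M$. Under the randomized exponential time hypothesis, no algorithm improves the order of the exponent $b/\gamma^3$. With a convex variational step, the bound gives a fully polynomial randomized approximation scheme for Gaussian factorial hidden Markov models with fixed output dimension, bounded weights and transition probabilities bounded away from zero. It also applies to linkage analysis on arbitrary pedigrees with few observed individuals and well separated loci.

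## 1. Introduction

Many graphical models have the shape of a grid. Each row is a Markov chain, and each column, or *slice*, carries a potential that ties the rows together. Factorial hidden Markov models have this shape (Ghahramani & Jordan, 1997). So does genetic linkage analysis, where rows are meioses and slices are loci. For $M$ rows and $T$ slices, the forward algorithm takes time exponential in $M$, and approximate inference in unrestricted models is NP-hard (Dagum & Luby, 1993).

Structured variational methods were introduced for such models. They choose a tractable distribution $Q$, typically one with independent rows. The target can then be written as

$$P(x)=\frac1Z\,Q(x)\prod_{t=1}^T\Psi_t(x_t),\qquad 0\le\Psi_t\le1, \tag{1}$$

and $\log Z$ is replaced by its lower bound $\sum_t E_Q\log\Psi_t$. This bound has two weaknesses. Its error accumulates over the slices, and it equals $-\infty$ as soon as $Q$ can violate a deterministic constraint.

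Geiger, Meek & Wexler (2006), extending Wiegerinck (2000), dealt with the second weakness by placing each constraint inside a cluster of $Q$. Their linkage experiments recovered the shape of the likelihood curve but not its value. This leaves a basic question: when can the value be approximated, with a guarantee, if both sides of the grid are long and the potentials contain zeros?

We answer in terms of two quantities. The *slice gap* $b=\max_t\log(1/E_Q\Psi_t)$ measures how well $Q$ fits one slice at a time. The *smoothing rate* $\gamma$, defined in Section 2, measures how fast $Q$ mixes. The latter does not deteriorate when independent rows of the same rate are added.

This paper makes three contributions.

First, we prove that resampling from $Q$ with $O(Te^{O(b/\gamma^3)}/\varepsilon^2)$ particles estimates $Z$ with relative standard deviation $\varepsilon$ and samples from $P$ within total variation $\varepsilon$ (Theorem 1). The number of rows does not enter this count, and each potential may involve all rows in any manner.

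Second, we show that the cube is intrinsic. Under the randomized exponential time hypothesis, the exponent $b/\gamma^3$ is optimal up to a constant factor among all algorithms for this class (Theorem 2). For observations drawn from the model itself, an exponent linear in $1/\gamma$ suffices, with $b$ replaced by the logarithm of the number of possible observations per slice and with a larger polynomial in $T$ (Theorem 3).

Third, we treat the two motivating models. Gaussian factorial hidden Markov models with fixed output dimension, bounded weights and transition probabilities bounded away from zero admit a fully polynomial randomized approximation scheme, for every data sequence (Theorem 4). Multipoint linkage likelihoods can be approximated in time polynomial in both the pedigree size and the number of loci, provided the numbers of observed individuals and alleles are bounded, and the recombination fractions and single-locus likelihoods are bounded away from zero (Theorem 5).

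## 2. Background

The algorithm we analyze is the bootstrap particle filter of Gordon, Salmond & Smith (1993). The closest analysis is that of Cérou, Del Moral & Guyader (2011), whose second-moment recursion we use. They obtain relative variance linear in $T$ under a mixing condition that is uniform over starting states. For $M$ binary rows with flip probability $\theta$, and potentials satisfying $\Psi_t\ge e^{-b}$ *pointwise*, their condition holds after about $(\log M)/\theta$ steps and gives a factor $M^{O(b/\theta)}$. With deterministic constraints this uniformity is lost, since from some states the next constraint may be met with probability exponentially small in $M$.

Whiteley (2013) and Douc, Moulines & Olsson (2014) use drift and local minorization conditions, whose constants depend on the state space. Schweizer (2012) uses hyperboundedness, for kernels that preserve the successive target distributions and contract strongly relative to the weights. Here the kernels preserve only the marginals of $Q$, and $b$ may be arbitrarily large relative to $\gamma$. Rebeschini & van Handel (2015) and Rimella & Whiteley (2022) obtain dimension-free bounds on local marginals when interactions are spatially local. Bickel, Li & Bengtsson (2008) relate the collapse of the weights in a single step to an effective dimension.

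All hidden variables take finitely many values, and states of $Q$-probability zero are discarded. Under $Q$ the slices $X_1,\dots,X_T$ form a Markov chain. For a non-negative function $f$ of one slice and $p\ne0$, write $\|f\|_p=(E_Qf^p)^{1/p}$. This is zero if $p<0$ and $f$ has a zero. By *interpolation* we mean Hölder's inequality in the form that $\log\|f\|_p$ is convex in $1/p$ for $p>0$. For adjacent slices $s$ and $t$, in either order, let

$$Kf(x_s)=E_Q[f(X_t)\mid X_s=x_s].$$

The two slices will be clear from context.

**Definition [Smoothing]:** For $0<\gamma\le1$, the chain $Q$ is *$\gamma$-smoothing* if every such operator $K$ and every $f\ge0$ satisfy

$$\|Kf\|_2\le\|f\|_{2/(1+\gamma)}, \tag{2}$$

$$\|Kf\|_{-\gamma}\ge\|f\|_\gamma . \tag{3}$$

**Definition [Slice gap]:** The model in Eq. 1 has *slice gap at most $b$* if $E_Q\Psi_t\ge e^{-b}$ for every $t$.

Eqs. 2 and 3 are hypercontractive and reverse hypercontractive inequalities. We verify them from three known results, stated for $f\ge0$.

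**(F1)** (Bonami, 1970; Borell, 1982.) For two uniform bits with correlation $\rho\in[0,1]$, we have $\|Kf\|_2\le\|f\|_{1+\rho^2}$. Also, $\|Kf\|_q\ge\|f\|_p$ whenever $q<p<1$ and $\rho^2\le(1-p)/(1-q)$.

**(F2)** (Mossel, Oleszkiewicz & Sen, 2013, Corollary 1.11.) On any finite probability space, $\|\zeta Ef+(1-\zeta)f\|_q\ge\|f\|_p$ whenever $q<p<1$ and $0\le1-\zeta\le(1-p)/(1-q)$.

**(F3)** (Ricard & Xu, 2016.) For $1<p\le2$, we have $\|f\|_p^2\ge(Ef)^2+(p-1)\|f-Ef\|_p^2$.

Logarithms are natural. Upper bounds on running time count arithmetic operations and random draws.

## 3. Correcting a Structured Approximation by Resampling

The algorithm, shown in Figure 1, uses $Q$ as a proposal. A particle that violates a constraint receives weight zero, so $Q$ need not respect the constraints.

> **Algorithm RESAMPLE$(Q,\Psi,N)$**
>
> **Input:** A Markov chain $Q$, potentials $\Psi_1,\dots,\Psi_T$, and a number of particles $N$.
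>
> **Output:** An estimate $\hat Z$ and a path $\hat X$.
>
> Draw $\xi_1^1,\dots,\xi_1^N$ independently from $Q(x_1)$. For $t=1,\dots,T$:
>
> **Step 1.** Set $\bar\Psi_t=\frac1N\sum_j\Psi_t(\xi_t^j)$. If $\bar\Psi_t=0$, return $\hat Z=0$ and a failure symbol.
>
> **Step 2.** If $t<T$, then independently for each $i$, choose a parent $j$ with probability proportional to $\Psi_t(\xi_t^j)$ and draw $\xi_{t+1}^i$ from $Q(x_{t+1}\mid\xi_t^j)$.
>
> After the loop, choose $j$ with probability proportional to $\Psi_T(\xi_T^j)$. Return $\hat Z=\prod_t\bar\Psi_t$ and the ancestral path $\hat X$ of $\xi_T^j$.

*Figure 1: The bootstrap particle filter with proposal $Q$.*

The cost is $NT$ draws of a slice, $NT$ evaluations of a potential, and $O(NT\log N)$ further operations.

**Example 1** *Let $Q$ consist of $M$ independent rows of uniform bits, each flipping between slices with probability $\theta\le1/2$. Let $\Psi_t$ be the indicator of any set of even-parity strings that contains at least a quarter of all $2^M$ strings. Then $b\le\log4$.*

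Independent bits with a fixed parity are all constant. So in this example, any distribution with independent rows and finite divergence from $P$ is a point mass, and its variational lower bound on $\log Z$ is at most $-\theta MT$. On the other hand, Lemmas 1 and 2 below give $\log Z\ge-(2T/\theta)\log4$. For fixed $\theta$ and large $M$, the error of structured mean field over the rows is therefore $\Omega(MT)$. By Theorem 1, RESAMPLE reduces the error to $O(\varepsilon)$ with $O(T/\varepsilon^2)$ particles.

## 4. Proof of Accuracy

Four lemmas lead to Theorem 1. Lemma 1 shows that factorial distributions are smoothing at a rate independent of $M$. Lemma 2, the central step, finds a measure of the unevenness of a message that contracts under message passing, up to an additive term. Lemma 3 turns this into estimates that hold uniformly over intervals of slices, and Lemma 4 derives a variance bound from them.

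**Lemma 1** *Let the rows be independent under $Q$.*

*(i) If each row is a chain of uniform bits with flip probabilities in $[\theta,1/2]$, then $Q$ is $\theta$-smoothing.*

*(ii) Let $0<\eta<1$. If each row has a distribution proportional to $\prod_t\phi_t(u_t)\prod_tk_t(u_t,u_{t+1})$, with $\phi_t\ge0$ arbitrary and $\eta\le k_t\le1$, then $Q$ is $\gamma$-smoothing for $\gamma=\eta^2/(3+4\log(1/\eta))$.*

**Proof.** By Hölder duality and its reverse form, each of Eqs. 2 and 3 is equivalent to an inequality between $E[g(X_s)f(X_t)]$ and a product $\|g\|_r\|f\|_p$, for all $f,g\ge0$. Such an inequality extends to independent rows by applying it to one row at a time. It therefore suffices to treat one row.

For (i), $\rho^2\le1-2\theta\le(1-\theta)/(1+\theta)$, and both inequalities follow from (F1).

For (ii), two adjacent variables have a joint law proportional to $\alpha(u)k(u,v)\beta(v)$. Its density relative to the product of its marginals is

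$$\frac{\sum_{u',v'}\alpha(u')\beta(v')\,k(u,v)k(u',v')}{\sum_{u',v'}\alpha(u')\beta(v')\,k(u,v')k(u',v)}\in[\zeta,1/\zeta],\qquad\zeta=\eta^2 .$$

Hence $K=\zeta E+(1-\zeta)K'$, where $K'$ is the conditional expectation operator of another coupling of the same marginals. Thus $Kf=K'g$ for $g=\zeta Ef+(1-\zeta)f$, and Jensen's inequality gives $\|K'g\|_{-\gamma}\ge\|g\|_{-\gamma}$. Since $\gamma\le\zeta/3$, we have $1-\zeta\le(1-\gamma)/(1+\gamma)$, so (F2) yields Eq. 3.

The operator $K-E$ has norm at most $1-\zeta$ from $L^2$ to $L^2$, and at most $1/\zeta$ from $L^1$ to $L^2$. Let $p=2/(1+\gamma)$. By the Riesz–Thorin theorem, its squared norm from $L^p$ to $L^2$ is at most

$$(1-\zeta)^{2(1-\gamma)}\zeta^{-2\gamma}\le e^{-\zeta+2\gamma\log(1/\zeta)}=e^{-3\gamma}\le\frac{1-\gamma}{1+\gamma}=p-1 .$$

By (F3), $\|Kf\|_2^2=(Ef)^2+\|(K-E)(f-Ef)\|_2^2\le\|f\|_p^2$, which is Eq. 2. □

For $f\ge0$ not identically zero, define its *spread* by

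$$\sigma(f)=\log\big(\|f\|_2/\|f\|_\gamma\big)\ge0 .$$

The spread replaces the quantity $\log(\max f/\min f)$ in Birkhoff's (1957) contraction argument. Unlike that quantity, it tolerates zeros. The first inequality below follows the use of reverse hypercontractivity for pairs of sets by Mossel et al. (2006).

**Lemma 2** *Let $Q$ be $\gamma$-smoothing and let $f\ge0$ be a nonzero function of a slice. For every function $h\ge0$ of an adjacent slice,*

$$\|h\cdot Kf\|_\gamma\ge\|h\|_{\gamma/2}\,\|f\|_\gamma . \tag{4}$$

*If $0\le\Psi\le1$ and $E\Psi\ge e^{-b}$, then $f'=\Psi\cdot Kf$ satisfies*

$$\|f'\|_\gamma\ge e^{-2b/\gamma}\|f\|_\gamma,\qquad \sigma(f')\le\Big(1-\frac{\gamma^2}2\Big)\sigma(f)+\frac{2b}\gamma . \tag{5}$$

*Consequently, after any number of such steps the spread is at most $\max\{\sigma(f),\,4b/\gamma^3\}$.*

**Proof.** By Eq. 3, $Kf$ is strictly positive. The Cauchy–Schwarz inequality and Eq. 3 give

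$$(Eh^{\gamma/2})^2\le E(h\cdot Kf)^\gamma\;E(Kf)^{-\gamma}\le\|h\cdot Kf\|_\gamma^\gamma\,\|f\|_\gamma^{-\gamma},$$

which is Eq. 4. Since $\Psi^{\gamma/2}\ge\Psi$, we have $\|\Psi\|_{\gamma/2}\ge e^{-2b/\gamma}$, and the first part of Eq. 5 follows.

Let $\kappa=\gamma^2/(2-\gamma)\in[\gamma^2/2,1]$, so that $\frac{1+\gamma}2=\frac{1-\kappa}2+\frac\kappa\gamma$. Eq. 2 and interpolation give

$$\|f'\|_2\le\|Kf\|_2\le\|f\|_2^{1-\kappa}\|f\|_\gamma^\kappa .$$

Dividing by the lower bound on $\|f'\|_\gamma$ proves the second part. The final claim holds because $4b/\gamma^3$ is the fixed point of this recursion. □

We now name the messages. Add constant slices $X_0$ and $X_{T+1}$, which preserves Eqs. 2 and 3. For $1\le s\le t\le T+1$ and a function $\varphi\ge0$ of slice $t$, define

$$Z_{s,t}=E[\Psi_s\cdots\Psi_{t-1}],$$

$$A_{s,t}\varphi=E[\Psi_s\cdots\Psi_{t-1}\,\varphi(X_t)\mid X_s],\qquad F_{s,t}=E[\Psi_s\cdots\Psi_{t-1}\mid X_{t-1}].$$

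Expectations are under $Q$ and empty products equal one. In particular $Z=Z_{1,T+1}$.

By the Markov property, $A_{s,t}\varphi=\Psi_s\cdot KA_{s+1,t}\varphi$ for $s<t$, and $F_{s,t+1}=\Psi_t\cdot KF_{s,t}$. So both kinds of message are built from the steps in Lemma 2. Moreover, $\|A_{s,t}1\|_1=\|F_{s,t}\|_1=Z_{s,t}$, and

$$\|A_{s,t}\varphi\|_1=E[F_{s,t}(X_{t-1})\varphi(X_t)]\le\|F_{s,t}\|_2\,\|\varphi\|_2 . \tag{6}$$

**Definition [Regularity]:** Let $\ell=\lceil1/\gamma\rceil$ and $\Lambda\ge1$. A model with $Z>0$ is *$\Lambda$-regular* if for all $1\le s<t\le T+1$:

(a) $\|A_{s,t}\varphi\|_2\le\Lambda Z_{s,t}\|\varphi\|_2$ for every $\varphi\ge0$;

(b) $Z_{r,t}\le\Lambda Z_{s,t}$, where $r=\min\{t,s+\ell\}$;

(c) $Z_{1,s}Z_{s,t}\le\Lambda Z_{1,t}$.

**Lemma 3** *If $Q$ is $\gamma$-smoothing and the slice gap is at most $b$, then the model is $\Lambda$-regular for $\Lambda=4e^{16b/\gamma^3}$.*

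**Proof.** Put $\beta=4b/\gamma^3$. By Lemma 2, $Z\ge e^{-2bT/\gamma}>0$, and all messages $F_{s,t}$ and $A_{s,t}1$ have spread at most $\beta$. In particular $\|F_{s,t}\|_2\le e^\beta Z_{s,t}$.

For (a), normalize $\|\varphi\|_2=1$ and let $\varphi'=\varphi+1$. Then $\|\varphi'\|_2\le2$ and $\sigma(\varphi')\le\log2$. Lemma 2 and Eq. 6 give

$$\|A_{s,t}\varphi\|_2\le\|A_{s,t}\varphi'\|_2\le2e^\beta\|A_{s,t}\varphi'\|_1\le4e^{2\beta}Z_{s,t}.$$

For (b), apply the first part of Eq. 5 at most $\ell$ times. Since $2b\ell/\gamma\le\beta$,

$$Z_{s,t}\ge\|A_{s,t}1\|_\gamma\ge e^{-\beta}\|A_{r,t}1\|_\gamma\ge e^{-2\beta}Z_{r,t}.$$

For (c), let $h=A_{s,t}1$ and $f=F_{1,s}$. Interpolation gives $\|h\|_\gamma\le\|h\|_{\gamma/2}^\alpha\|h\|_2^{1-\alpha}$ with $\alpha=(2-\gamma)/(4-\gamma)\ge1/3$. Hence $\|h\|_{\gamma/2}\ge e^{-3\beta}\|h\|_2$. By Eq. 4,

$$Z_{1,t}=\|h\cdot Kf\|_1\ge\|h\|_{\gamma/2}\|f\|_\gamma\ge e^{-4\beta}Z_{s,t}Z_{1,s}.\qquad\square$$

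**Lemma 4** *Suppose that $Q$ satisfies Eq. 2 and the model is $\Lambda$-regular. Let $0<\varepsilon\le1$ and $N\ge2T\Lambda^7/\varepsilon^2$. Then*

$$E\hat Z=Z,\qquad \mathrm{Var}(\hat Z)\le\varepsilon^2Z^2,\qquad d_{TV}(\mathrm{law}(\hat X),P)\le\varepsilon . \tag{7}$$

**Proof.** We first show that for $s<t$ and $\varphi\ge0$,

$$\|A_{s,t}\varphi\cdot A_{s,t}1\|_2\le\Lambda^4Z_{s,t}^2\|\varphi\|_2 . \tag{8}$$

If $t\le s+\ell$, the left side is at most $\|\varphi\|_2$, and (b) gives $1\le\Lambda Z_{s,t}$.

Now let $r=s+\ell<t$. For $q\ge2$, Jensen's inequality and Eq. 2 applied to $f^{q/2}$ give $\|Kf\|_q\le\|f\|_{q/(1+\gamma)}$. Since $(1+\gamma)^\ell\ge2$, a composition of $\ell$ operators $K$ is a contraction from $L^2$ to $L^4$. Bounding $\Psi_s,\dots,\Psi_{r-1}$ by one and using (a) and (b), we obtain

$$\|A_{s,t}\varphi\|_4\le\|A_{r,t}\varphi\|_2\le\Lambda^2Z_{s,t}\|\varphi\|_2 .$$

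The same bound holds with $1$ in place of $\varphi$, and Cauchy–Schwarz gives Eq. 8.

Define $\nu_t(\varphi)=\bar\Psi_1\cdots\bar\Psi_{t-1}\cdot\frac1N\sum_i\varphi(\xi_t^i)$, with value zero if the algorithm has stopped earlier. Given the past, the particles of slice $t\ge2$ are independent and identically distributed. With $A=A_{t-1,t}$, this gives

$$E[\nu_t(\varphi)\mid\text{past}]=\nu_{t-1}(A\varphi),$$

$$E[\nu_t(\varphi)\nu_t(\psi)\mid\text{past}]=\Big(1-\frac1N\Big)\nu_{t-1}(A\varphi)\,\nu_{t-1}(A\psi)+\frac1N\,\nu_{t-1}(A(\varphi\psi))\,\nu_{t-1}(A1).$$

The first identity yields $E\hat Z=Z$.

For the second moment, set $C_1(\varphi)=E_Q\varphi$, and for $2\le t\le T+1$ set

$$C_t(\varphi)=E\big[\nu_{t-1}(A_{t-1,t}\varphi)\,\nu_{t-1}(A_{t-1,t}1)\big].$$

Then $E\hat Z^2=C_{T+1}(1)$. Apply the second identity repeatedly, bounding $1-1/N$ by one, down to the independent particles of slice 1. For $\varphi\ge0$ we get

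$$C_t(\varphi)\le Z_{1,t}\|A_{1,t}\varphi\|_1+\frac1N\sum_{s<t}C_s(A_{s,t}\varphi\cdot A_{s,t}1). \tag{9}$$

Let $c_t$ be the supremum of $C_t(\varphi)/Z_{1,t}^2$ over $\varphi\ge0$ with $\|\varphi\|_2=1$, and let $\delta=\Lambda^6/N$. Eqs. 8 and 9, with (a) and (c), give $c_t\le\Lambda+\delta\sum_{s<t}c_s$. By induction, $c_t\le\Lambda(1+\delta)^{t-1}$.

For $t=T+1$ and $\varphi=1$, the first term on the right of Eq. 9 is exactly $Z^2$. Since $\delta T\le1$,

$$\frac{\mathrm{Var}(\hat Z)}{Z^2}\le\delta\sum_{s\le T}c_s\le\Lambda\big((1+\delta)^T-1\big)\le2\Lambda\delta T\le\varepsilon^2 .$$

Finally, the first identity also holds when each particle is regarded as its whole ancestral path. Hence $E[\hat Z\,\mathbf 1\{\hat X\in B\}]=ZP(B)$ for every set $B$ of outputs. It follows that $|\Pr(\hat X\in B)-P(B)|\le E|1-\hat Z/Z|\le\varepsilon$. □

**Theorem 1 (Dimension-free accuracy)** *Let $P$ be as in Eq. 1, where $Q$ is $\gamma$-smoothing and the slice gap is at most $b$. If $0<\varepsilon\le1$ and*

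$$N\ge2^{15}\,T\,e^{112\,b/\gamma^3}/\varepsilon^2,$$

*then the output of RESAMPLE satisfies Eq. 7. In particular, $|\hat Z/Z-1|\le2\varepsilon$ with probability at least $3/4$.*

**Proof.** Combine Lemmas 3 and 4 with Chebyshev's inequality. □

## 5. The Cost of Deterministic Potentials

The exponent in Theorem 1 is cubic in $1/\gamma$, although a row forgets its state in about $1/\gamma$ steps. We show that deterministic constraints force the cube on every algorithm. We use the randomized form of the exponential time hypothesis (Impagliazzo & Paturi, 2001): for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(e^{c_0n})$.

The construction offers two ways to satisfy the early constraints. The first is common within each slice but expensive to maintain. The second is rare but cheap to maintain, and it gains an advantage over about $\theta^{-2}$ slices. A path keeps this advantage only if it then passes through a satisfying assignment of a formula.

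**Theorem 2** *Assume the randomized exponential time hypothesis. There is an absolute constant $c>0$ such that the following holds for every fixed $\theta\le2^{-13}$. Consider models with $Q$ as in Lemma 1(i), with $0/1$ potentials given by Boolean circuits, and with a given bound $b$ on the slice gap. No randomized algorithm approximates $Z$ within a factor of two, with probability $2/3$, in time $e^{cb/\theta^3}$ times a polynomial in the input size.*

**Proof.** Let $k$ be the largest multiple of 128 with $k\le1/\theta$. Then $k\ge2^{13}$ and $1/\theta\le2k$. All bits take values $\pm1$ and flip with probability $1/k$.

Given a formula on $n$ variables, let $a\ge2$ be the least integer with $a^2k^3\ge2^{20}n$. Set

$$L=(k/64)^2,\qquad R=a\sqrt L,\qquad m=(ak^3)^2,\qquad T=L+k+1 .$$

Then $L$ is even and $n\le R^2k/256$.

There are three groups of rows, of sizes $m$, $m$ and $n$. In slice $t$, let $u_t$ and $v_t$ be the sums of the first two groups divided by $\sqrt m$, and let $z_t$ be the state of the third group. Let $O_t$ be the event that $(-1)^tu_t\ge a$ and $v_t\le0$. The potential $\Psi_t$ is the indicator of the following event:

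- for $t\le L$: $O_t$ holds or $v_t\ge R$;
- for $L<t\le L+k$: $O_t$ holds or $z_t$ satisfies the formula;
- for $t=T$: $v_T\le0$.

We use a standard consequence of data processing. If $Q'(B)\ge1/2$, then

$$Q(B)\ge\tfrac14e^{-2D(Q'\|Q)}. \tag{10}$$

We bound the divergence of each single bit or transition by its $\chi^2$ divergence.

*The slice gap.* Give each bit of the first group mean $2a/\sqrt m$. The divergence is at most $4a^2$, and by Hoeffding's inequality $u_t\ge a$ then has probability at least $1-e^{-a^2/2}\ge1/2$. By Eq. 10 and symmetry, $Q(O_t)\ge e^{-8a^2}/8\ge e^{-9a^2}$. Also $E_Q\Psi_T\ge1/2$. So we may take $b=9a^2$.

*Satisfiable formulas.* Let $\mu=2R/\sqrt m$, and define $Q'$ on the second group as follows. The rows are independent and start with mean $\mu$. A bit with value $s$ flips with probability $(1-\mu s)/k$ in the transitions up to slice $L$, and with probability $(1+\mu s)/k$ afterwards.

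Under $Q'$, each bit has mean $\mu$ through slice $L$. At slice $T$ its mean is $-\mu+2\mu(1-2/k)^{k+1}\le-\mu/2$. Let $B$ be the event that $v_t\ge R$ for all $t\le L$ and $v_T\le0$. Hoeffding's inequality gives $Q'(B)\ge1-(L+1)e^{-R^2/2}\ge1/2$.

Each initial bit contributes at most $\mu^2$ to the divergence, and each transition at most $2\mu^2/k$. Therefore $D(Q'\|Q)\le4R^2(3+2L/k)$, and Eq. 10 gives

$$Q(B)\ge\tfrac14e^{-24R^2-R^2k/256}\ge e^{-R^2k/128}.$$

Independently, the third group equals a fixed satisfying assignment throughout slices $L+1,\dots,L+k$ with probability $2^{-n}(1-1/k)^{n(k-1)}\ge e^{-2n}$. These two events together satisfy all the constraints, so

$$Z\ge e^{-R^2k/64}. \tag{11}$$

*Unsatisfiable formulas.* Every feasible path now satisfies $O_{L+1}$. Either it also satisfies $O_1,\dots,O_L$, or there is a last $t\le L$ at which $O_t$ fails. In the first case $\sum_{t\le L}(-1)^tu_t\ge aL$. In the second case $v_t-v_{t+1}\ge R$.

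We use the following Chernoff bound. Let $Y_1,\dots,Y_m$ be independent and centered, with $|Y_i|\le H$ and variances at most $V$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\Pr\Big(\sum_iY_i\ge x\sqrt m\Big)\le e^{-x^2/(4V)}\qquad\text{whenever }0\le xH\le2V\sqrt m .$$

For the event $v_t-v_{t+1}\ge R$, take $H=2$, $V=4/k$ and $x=R$. The bound is $e^{-R^2k/16}$.

For the alternating sum, a row $(s_t)$ contributes $Y=\sum_{j\le L/2}(s_{2j}-s_{2j-1})$. Each increment has variance $4/k$. With $\rho=1-2/k$, increments $i<j$ have covariance $-\rho^{2(j-i)-1}(1-\rho)^2\le0$. So we take $H=L$, $V=2L/k$ and $x=aL$, and the bound is $e^{-R^2k/8}$.

Both side conditions hold by the choice of $m$. Hence

$$Z\le(L+1)e^{-R^2k/16}. \tag{12}$$

The bounds in Eqs. 11 and 12 differ by a factor greater than four, so a factor-two approximation decides satisfiability. For fixed $\theta$ the instance has size polynomial in $n$. For large $n$ we have $b/\theta^3\le72a^2k^3\le2^{28}n$. Taking $c=2^{-29}c_0$ contradicts the hypothesis. □

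The constraints above are adversarial. For observations generated by the model, the exponent is smaller. Let $X\sim Q$, and let $Y_1,\dots,Y_T$ be conditionally independent given $X$, with finite ranges and laws $p_t(y\mid x_t)$. Put

$$m_t(y)=\max_xp_t(y\mid x),\qquad \bar b=\max_t\log\sum_ym_t(y).$$

The quantity $\bar b$ is the maximal leakage of one observation (Issa, Wagner & Kamath, 2020). It is at most the logarithm of the number of values of an observation.

Take $\Psi_t=p_t(Y_t\mid\cdot)/m_t(Y_t)$. Scaling a potential scales $\hat Z$ and $Z$ equally, so the algorithm does not need to compute $m_t$.

**Theorem 3** *Let $Q$ satisfy Eq. 2, let $0<\alpha,\varepsilon\le1$, and put $G=4T^2e^{2\bar b/\gamma}/\alpha$. With probability at least $1-\alpha$ over observations drawn from the model, RESAMPLE with $N\ge2TG^{14}/\varepsilon^2$ satisfies Eq. 7.*

**Proof.** In this proof, expectations of ratios are over the observations. We have $Z_{s,t}=p(Y_s,\dots,Y_{t-1})/\prod_{j=s}^{t-1}m_j(Y_j)$, which is positive almost surely. Therefore

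$$E\Big[\frac{Z_{s,t}}{Z_{s,t+1}}\;\Big|\;Y_s,\dots,Y_{t-1}\Big]\le\sum_ym_t(y)\le e^{\bar b}.$$

Symmetrically, $Z_{s+1,t}/Z_{s,t}$ has conditional mean at most $e^{\bar b}$ given $Y_{s+1},\dots,Y_{t-1}$. Also, Eq. 2 and interpolation give

$$\|\Psi\cdot Kf\|_2\le\|f\|_2^{1-\gamma}\|f\|_1^\gamma . \tag{13}$$

For each pair $s<t$ we consider four random variables.

1. Let $V_{s,t}=\|F_{s,t}\|_2/Z_{s,t}$. Then $V_{s,s}=1$, and Eq. 13 gives $V_{s,t+1}\le V_{s,t}^{1-\gamma}Z_{s,t}/Z_{s,t+1}$. By conditioning and Jensen's inequality, $EV_{s,t+1}\le e^{\bar b}(EV_{s,t})^{1-\gamma}$. Hence $EV_{s,t}\le e^{\bar b/\gamma}$.
2. Define $U_{t,t}=1$ and $U_{s,t}=U_{s+1,t}^{1-\gamma}Z_{s+1,t}/Z_{s,t}$. The same argument gives $EU_{s,t}\le e^{\bar b/\gamma}$.
3. The ratio $Z_{r,t}/Z_{s,t}$ in (b) has mean at most $e^{\bar b\ell}\le e^{2\bar b/\gamma}$.
4. The ratio $Z_{1,s}Z_{s,t}/Z_{1,t}$ is a likelihood ratio with the true law in the denominator, so its mean is at most one.

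There are at most $4T^2$ such variables. By Markov's inequality, with probability at least $1-\alpha$ none exceeds $G$. Assume this event, on which (b) and (c) hold with $\Lambda=G$.

Fix $t$ and $\varphi\ge0$ with $\|\varphi\|_2=1$. Eq. 6 gives $\|A_{s,t}\varphi\|_1\le GZ_{s,t}$. Let $a_s=\|A_{s,t}\varphi\|_2/(GZ_{s,t})$. Then $a_t\le1$, and Eq. 13 gives $a_s\le a_{s+1}^{1-\gamma}Z_{s+1,t}/Z_{s,t}$. Hence $a_s\le U_{s,t}\le G$. The model is thus $G^2$-regular, and Lemma 4 applies. □

## 6. Gaussian Factorial Models via a Variational Proposal

In the model of Ghahramani & Jordan (1997), row $i$ is a Markov chain with its own parameters and contributes a vector $w_i(x_t^i)\in\mathbb R^D$ at time $t$. The observation $y_t$ is Gaussian with mean $S_t=\sum_iw_i(x_t^i)$. We choose coordinates in which its covariance is the identity, and let $W$ bound the Euclidean norms $|w_i(\cdot)|$.

If $Q$ is the prior, unlikely data can make the slice gap grow linearly in $M$. We show that a variational choice of $Q$ makes it logarithmic in $M$ for all data. The choice is the mean-matching tilt that Koehler, Lee & Risteski (2022) use for Ising models with a negative definite part. Their cost is exponential in the trace of that part, which here can be of order $MTW^2$.

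We need a lower bound on the mass that a sum places near its mean. Its proof uses the theorem of Hobby & Rice (1965): for any $D$ integrable functions on an interval, some $\pm1$-valued function with at most $D$ sign changes is orthogonal to all of them. The passage from midpoints to general averages is the usual one for approximately convex functions (Ng & Nikodem, 1993).

**Lemma 5** *Let $S$ be a sum of $M$ independent, finitely valued random vectors in $\mathbb R^D$, each of norm at most $W$. Then*

$$-\log Ee^{-|S-ES|^2}=O\big(D\log(2D)\,(\log(2M)+DW^2)\big).$$

**Proof.** Let $h(z)=\log Ee^{-|S-z|^2}$. We show that $h$ is nearly concave.

Let $S=\sum_i\xi_i$ and $S'=\sum_i\xi_i'$ be independent copies. For given outcomes, apply the Hobby–Rice theorem to the coordinates of the step function that equals $\xi_i-\xi_i'$ on $(i-1,i)$. Let $e_i$ be the resulting sign just to the right of $i-1$. The sequence $(e_i)$ has at most $D$ sign changes. At most $D$ of the unit intervals contain a sign change, so $|\sum_ie_i(\xi_i-\xi_i')|\le4DW$.

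Exchange $\xi_i$ and $\xi_i'$ wherever $e_i=-1$, and call the new sums $\tilde S$ and $\tilde S'$. Then $\tilde S+\tilde S'=S+S'$ and $|\tilde S-\tilde S'|\le4DW$. For $\bar z=(z+z')/2$, the parallelogram law gives

$$|\tilde S-\bar z|^2+|\tilde S'-\bar z|^2\le|S-z|^2+|S'-z'|^2+8D^2W^2 .$$

There are at most $2M^D$ sequences with at most $D$ sign changes, and each fixed exchange preserves the joint law. Exponentiate, sum over these sequences and take expectations. This yields

$$h(\bar z)\ge\tfrac12\big(h(z)+h(z')\big)-c,\qquad c=\tfrac12\log(2M^D)+4D^2W^2 .$$

On a segment, let $\Delta$ be the largest amount by which the chord of $h$ exceeds $h$. It is finite by continuity. Every point of the segment is the midpoint of an endpoint and another point of the segment. Hence $\Delta\le\Delta/2+c$, that is, $\Delta\le2c$. Splitting a set of $j$ points into halves recursively, we see that Jensen's inequality holds for $h$ on $j$ points with error at most $2c\lceil\log_2j\rceil$.

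By Carathéodory's theorem, $(ES,Eh(S))$ is a convex combination of at most $D+2$ points $(z,h(z))$. Thus

$$h(ES)\ge Eh(S)-2c\lceil\log_2(D+2)\rceil .$$

Finally, the range of $S$ is covered by at most $(2MW+2)^D$ disjoint unit cubes. If $z$ lies in a cube of probability $p$, then $h(z)\ge\log p-D$. The entropy of the cube containing $S$ is at most $D\log(2MW+2)$, so $Eh(S)\ge-D\log(2MW+2)-D$. The claim follows. □

**Theorem 4** *Suppose that in every transition matrix the smallest entry is at least $\eta\in(0,1)$ times the largest, and let $\gamma$ be as in Lemma 1(ii). For every data sequence, one can estimate the likelihood without bias and with relative standard deviation $\varepsilon$, and sample the posterior within total variation $\varepsilon$, using*

$$T\varepsilon^{-2}\exp\Big(O\big(D\log(2D)(\log(2M)+DW^2)/\gamma^3\big)\Big)$$

*particles, after preprocessing that is polynomial in the input size and $W$. For fixed $D$, $W$ and $\eta$, this is a fully polynomial randomized approximation scheme.*

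**Proof.** Let $Q_0$ be the prior. For $\lambda=(\lambda_1,\dots,\lambda_T)\in\mathbb R^{DT}$, let $Q_\lambda\propto Q_0\exp(\sum_t\lambda_t\cdot S_t)$. The rows remain independent under $Q_\lambda$, and only their single-variable factors change. By Lemma 1(ii), $Q_\lambda$ is $\gamma$-smoothing for every $\lambda$. Its transitions and marginals are computed by a forward-backward pass on each row.

Completing the square shows that the likelihood equals $(2\pi)^{-DT/2}e^{\Gamma(\lambda)}E_{Q_\lambda}\prod_t\Psi_t$, where

$$\Gamma(\lambda)=\log E_{Q_0}e^{\sum_t\lambda_t\cdot S_t}-\lambda\cdot y+\tfrac12|\lambda|^2,\qquad \Psi_t=e^{-\frac12|S_t-y_t+\lambda_t|^2}.$$

The posterior has the form of Eq. 1 with these potentials and $Q=Q_\lambda$.

The Hessian of $\Gamma$ is the identity plus the covariance of $(S_1,\dots,S_T)$ under $Q_\lambda$. Since the rows are independent, its eigenvalues lie in $[1,1+MTW^2]$. Gradient descent from zero therefore reaches $|\nabla\Gamma(\lambda)|\le1$ in $O\big((1+MTW^2)\log(2+|y|+MTW)\big)$ steps.

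The $t$-th block of the gradient is $E_{Q_\lambda}S_t-y_t+\lambda_t$. At the final $\lambda$, we thus have

$$\Psi_t\ge\exp\big(-1-|S_t-E_{Q_\lambda}S_t|^2\big).$$

Lemma 5 now bounds the slice gap, and Theorem 1 completes the proof. □

## 7. Genetic Linkage Analysis via Resampling

Exact linkage algorithms are exponential either in the number of loci (Elston & Stewart, 1971) or in the number of meioses (Lander & Green, 1987). Geiger, Meek & Wexler (2009) reduced the latter cost for chains of unobserved individuals. Sequential sampling along the loci was proposed by Irwin, Cox & Kong (1994). Our results give a guarantee in which unobserved individuals contribute only a polynomial factor, however many loops they form.

We use the standard model. Each meiosis has a selector bit at each of $T$ loci. The selectors of one meiosis form a chain of uniform bits whose flip probabilities are the recombination fractions. Different meioses are independent, as are all founder alleles. Given the genotypes, the observations are independent, and each depends on one individual's genotype at one locus.

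**Theorem 5** *Consider any pedigree with $n$ members and with recombination fractions between adjacent loci in $[\theta,1/2]$. Suppose that each locus has at most $A$ alleles and at most $k$ observed individuals. The multipoint likelihood can be estimated with relative standard deviation $\varepsilon$ in the following times.*

*(i) For arbitrary data whose single-locus likelihoods are all at least a given $p>0$: time $A^{2k}\,p^{-O(1/\theta^3)}\,\mathrm{poly}(n,T,1/\varepsilon)$.*

*(ii) With probability $1-\alpha$ over data drawn from the model, when the observed individuals are fixed in advance and each individual observation takes at most $B$ values: time $A^{2k}B^{O(k/\theta)}\,\mathrm{poly}(n,T,1/\varepsilon,1/\alpha)$.*

**Proof.** Let $X_t$ be the vector of selectors at locus $t$, and let $Q$ be their prior. By Lemma 1(i), $Q$ is $\theta$-smoothing. Let $\Psi_t(x_t)$ be the probability of the data at locus $t$ given $x_t$. Then $Z$ is the multipoint likelihood, and $E_Q\Psi_t$ is the single-locus likelihood.

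To evaluate $\Psi_t$, follow the selectors from the at most $2k$ genes of the observed individuals back to founder genes, and sum over the alleles of those founder genes. This takes time $A^{2k}\mathrm{poly}(n)$. Part (i) follows from Theorem 1 with $b=\log(1/p)$. Part (ii) follows from Theorem 3 with $\bar b\le k\log B$. □

Two cases give explicit values of $p$. If each recorded observation has probability at least $\delta$ under every genotype, as with typing errors, then $p=\delta^k$ is valid for every pedigree.

Suppose instead that genotypes are observed exactly and are consistent at each locus, the pedigree has $d$ generations, and all allele frequencies are at least $f$. Then $p=(2^{-d}f)^{2k}$ is valid, because fixing at most $2kd$ selectors and $2k$ founder alleles forces the observed genotypes.

## 8. Discussion

For a smoothing proposal, the exponential part of the cost of accurate inference depends only on the worst single slice and on the smoothing rate. The number of rows and the number of slices enter polynomially, and deterministic constraints need not be contained in clusters. This suggests a different goal for the variational step. It can leave a total error that grows with $T$, provided each slice gap is small, because resampling removes the rest. Theorem 4 carries out this plan for Gaussian factorial models.

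These results classify complexity. The constants are large, and we report no experiments. Theorem 1 improves on the bound $e^{2bT/\gamma}$ for plain simulation only when $T$ is large compared with $\gamma^{-2}$. A dense marker map on one human chromosome is outside that range, and Theorem 5 remains exponential in the number of observed individuals. The lower bound of Theorem 2 uses general circuit constraints. Whether Mendelian constraints alone force the cubic exponent remains open.
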